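# Every Instance Gets Its Best Probe: Decision Guarantees for Forward-Only Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-only methods for decision-focused learning, such as PolyStepOR, perturb a predictor and observe only the cost of the resulting decision. Their guarantees stop at stationarity of a smoothed objective. We ask whether training can produce one predictor that is as good as choosing the best probe separately for every instance. When some linear predictor orders the decisions correctly, the answer is yes, for every finite feasible set and without a margin. PolyStepOR with single-instance batches matches the per-instance best of $m$ initial probes up to $O(\log m/\log d)$ for large search dimension $d$, and a floor of order $1/\log d$ occurs at every temperature. A rule with three evaluations per step removes this floor: the saving available from any prescribed probe distribution vanishes at rate $\widetilde O(T^{-1/4})$. Consequently, polynomially many scalar costs yield near-optimal decisions for acyclic shortest paths and assignments, and pseudo-polynomially many suffice for knapsack. General binary feasible sets require exponentially many.

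## 1 Introduction

A planner who routes vehicles from predicted travel times can often simulate the cost of a route, even when neither the predictor nor the solver can be differentiated. PolyStepOR (Nguyen et al., 2026) trains from such evaluations. It scores several nearby predictors, called *probes*, and moves toward the cheaper ones using softmax weights. Its analysis bounds the gradient of a smoothed loss, up to a residual caused partly by these weights. As its authors note, a small gradient does not certify good decisions. The loss is piecewise constant, and a poor plateau is as stationary as an optimal one.

The probes themselves suggest a more informative target. Each instance has a cheapest probe, and different instances generally prefer different ones. Choosing the cheapest probe for each instance in hindsight can be much better than using any one probe throughout. *Can training from scalar costs match this per-instance choice with a single predictor?*

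We answer this question for linear predictors that can represent the true ordering of decisions. We make three contributions:

1. We prove a boundary inequality that controls the cost variation of each instance by one directional derivative. It depends on neither a margin nor the number of decisions (Lemma 1).
2. We bound the regret of unmodified PolyStepOR by the hindsight benchmark, and show that the logarithmic dependence on the number of probes is sharp (Theorems 2 and 3).
3. We give a three-probe rule that eliminates the per-instance saving of arbitrary probes (Theorem 4). It attains any prescribed regret on three classical problems with exponentially many decisions (Theorem 6).

## 2 Related work

**Decision-focused learning.** Convex surrogates such as SPO+ use true cost vectors and optimal decisions (Elmachtoub and Grigas, 2022). Huang and Gupta (2024) express the decision loss as a directional derivative of the optimal value, which is the structure behind Lemma 1. Local methods that learn from realized costs have stationarity guarantees (Sokolov et al., 2018; Benslimane et al., 2026; Nguyen et al., 2026). Le (2026) also shows that a softmax step cannot increase a loss that depends monotonically on one linear coordinate. If costs are linear and the features of each decision are visible, linear bandit algorithms apply (Abbasi-Yadkori et al., 2011). Our learners see neither features nor decisions.

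**Nonlinear weights.** Exponentially weighted Gaussian perturbations follow the gradient of a local entropy (Chaudhari et al., 2017), and we use that potential. For binary rewards, Tajwar et al. (2026) and Hernandez et al. (2026) identify the objectives induced by normalized group weights. The closest global guarantee is due to Mousavi-Hosseini and Erdogdu (2026), who show that policy gradient learns the responses a base model finds with non-negligible probability. Their rates are faster than ours, but they require binary rewards, a unique correct response separated by a margin, and derivatives of the policy. We allow graded costs and ties, and use no derivatives.

**Perceptron arguments and local improvement.** For halfspaces under structured distributions, stationary points of a smoothed loss are nearly optimal (Diakonikolas et al., 2020). With two decisions, our rule resembles inverse-margin reweighting (Chen et al., 2020; Chandrasekaran et al., 2024). Updating only after an improvement appears in the comparison rule of Sokolov et al. (2018) and in coactive learning, where the improved decision is revealed (Shivaswamy and Joachims, 2012). Our path and knapsack certificates are versions of the performance difference lemma of Kakade and Langford (2002).

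## 3 Problem setup

An instance $i$ has a finite feasible set $\mathcal F_i\subset\mathbb R^p$ and a matrix $M_i\in\mathbb R^{p\times d}$ determined by its features. At search coordinates $y\in\mathbb R^d$, an exact solver with fixed tie-breaking returns
$$
x_i(y)\in\arg\min_{x\in\mathcal F_i}(M_iy)^\top x .
$$
Let $\ell_i(y)\in[0,1]$ be the regret of this decision. Write $L(y)=\mathbb E_i\ell_i(y)$ for its mean over a population or a training set. An evaluation returns only the realized cost. Both methods below use cost differences on a common instance, so optimal costs cancel and we may analyze them as if they observed $\ell_i$.

**Assumption (alignment).** There are a unit vector $y^\star$ and a number $\Lambda\ge1$ such that the regret of every $x\in\mathcal F_i$ equals $g_i\big((M_iy^\star)^\top x\big)$, where $g_i$ is nondecreasing and
$$
\operatorname{Lip}(g_i)\cdot\operatorname{diam}(M_i^\top\mathcal F_i)\le\Lambda .
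$$

We assume alignment throughout. It holds when the true costs are $c_i=M_i\theta^\star$, for any $\Lambda\ge1$ that bounds $\|\theta^\star\|\operatorname{diam}(M_i^\top\mathcal F_i)$. It also allows each instance to pass its cost through its own increasing function. Decisions may have equal or arbitrarily close costs. The learner knows neither $y^\star$ nor the $g_i$.

Norms are Euclidean unless marked. The symbols $\xi,\xi',\xi_j$ denote independent standard Gaussian vectors.

## 4 Method

### 4.1 PolyStepOR on single instances

We study the algorithm of Nguyen et al. (2026) with one block, one radius $\rho$, orthoplex probes, batch size one, and no momentum. Each step draws a fresh instance $i$ and a Haar rotation $Q$. With $v$ ranging over the $2d$ vectors $\pm Qe_j$, the update is
$$
y_{t+1}=y_t+sD_t,\qquad
D_t=\frac{\sum_v e^{-\ell_i(y_t+\rho v)/\varepsilon}\,v}{\sum_v e^{-\ell_i(y_t+\rho v)/\varepsilon}} . \tag{1}
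$$
Adding dummy coordinates increases the number of probes without changing $p$ or $\Lambda$.

### 4.2 The savings rule

Our second method combines a standard two-point step with a reward for a long probe $\zeta$. The probe is tried at a log-uniform fraction of its length, and it contributes only if it saves cost.

> **Algorithm 1: The savings rule**
>
> **Require:** horizon $T$, noise scale $0<\sigma\le1/3$, probe bound $R\ge1$.
>
> Set $H=\ln(R/\sigma^2)$, $\eta=1/(2H\sqrt{dT})$ and $y_0=0$. For $t=0,\dots,T-1$:
>
> 1. Receive an instance $i=i_t$ and a probe $\zeta_t$ with $\|\zeta_t\|\le R$.
> 2. Independently draw $\xi$, $\xi'$, and $u$ with density $1/(Hu)$ on $[e^{-H},1]$.
> 3. Evaluate $C_0=\ell_i(y_t+\sigma\xi')$, $C_1=\ell_i(y_t+\sigma\xi)$ and $C_2=\ell_i(y_t+u\zeta_t+\sigma\xi)$.
> 4. Set $D_t=\big[(C_0-C_1)+H(C_0-C_2)_+\big]\xi$.
> 5. Let $y_{t+1}$ be the projection of $y_t+\eta D_t$ onto the unit ball.

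**Evaluation budget.** A step of (1) makes $2d$ solver calls. A step of Algorithm 1 makes three and needs $O(d)$ further arithmetic.

## 5 When does one predictor match the best probes?

The obstacle is cancellation: a small mean gradient could hide large signals from individual instances. Under alignment, these signals cannot cancel along $y^\star$. The first result shows that this single component also controls how much an instance's cost varies. All proofs are in Appendix A.

**Lemma 1 (Boundary inequality).** *Fix an instance, $w\in\mathbb R^d$, $\sigma>0$, and a nonincreasing $1$-Lipschitz function $\Gamma$ on $[0,1]$. Put*
$$
f(\xi)=\Gamma(\ell_i(w+\sigma\xi)),\qquad \phi(w)=\mathbb Ef(\xi),\qquad A=\langle\nabla\phi(w),y^\star\rangle .
$$
*Then $A\ge0$, and*
$$
\big(\mathbb E|f(\xi)-f(\xi')|\big)^2\le2\sqrt p\,\Lambda\sigma A,
\qquad
\langle\nabla\phi(w),w\rangle^2\le2p\Lambda\sigma A. \tag{2}
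$$

Near a stationary point, the first inequality forces most instances to have almost constant cost across the probes. An optimistic score of the probes is then close to the cost actually incurred. The second inequality controls the radial part of the gradient.

**What the softmax achieves.** For $\sigma=\rho/\sqrt d$, define the mean soft minimum
$$
\Phi(y)=-\varepsilon\,\mathbb E_i\ln\mathbb E_\xi\, e^{-\ell_i(y+\sigma\xi)/\varepsilon}.
$$
Applying Jensen's inequality to an average of $m$ draws gives, for every $m$,
$$
\Phi(y)\le\mathbb E\min_{j\le m}\ell_i(y+\sigma\xi_j)+\varepsilon\ln m. \tag{3}
$$
The minimum in (3) is taken separately for each instance.

**Theorem 2 (Regret of PolyStepOR).** *Run (1) from any $y_0$ with $\rho>0$, $0<\varepsilon\le1$, $s=\rho/d^2$ and $T=\lceil d^{5/2}p^{-1/2}\rceil$. Let $\hat y=y_\tau+\rho v$, where $\tau$ is uniform on $\{0,\dots,T-1\}$ and $v$ is a uniform unit vector. For an absolute constant $C$,*
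$$
\mathbb EL(\hat y)\le\Phi(y_0)+C\,e^{1/\varepsilon}\Lambda^{1/2}(p^3/d)^{1/8}.
$$

Take $d$ large with $d\ge\Lambda^8p^6$, and set $\varepsilon=32/\ln d$. Then (3) gives, for all $m$ at once,
$$
\mathbb EL(\hat y)\le\mathbb E\min_{j\le m}\ell_i(y_0+\sigma\xi_j)+\frac{32\ln m}{\ln d}+Cd^{-1/32}.
$$
The guarantee comes from the nonlinearity of the softmax, which earlier analyses count as bias. The slow dependence on $d$ belongs to the algorithm itself.

**Theorem 3 (A floor at every temperature).** *There is a constant $c>0$ with the following property. For all large $d$, there is a distribution on three two-decision instances, with true costs $M_iy^\star$ and $\Lambda=O(\sqrt{\ln d})$, on which every run of (1) from $y_0=0$ with $\varepsilon,\rho>0$ and $0<s\le\rho/d^2$ satisfies*
$$
\mathbb EL(y_t+\rho v)\ge c/\ln d\qquad\text{for all }t .
$$

On this distribution $\Phi(0)\le\varepsilon\ln2$, so Theorems 2 and 3 match up to a constant factor. The hindsight benchmark is $2^{-m}$.

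**What the savings rule achieves.** Define the saving that a probe $\zeta$ offers on instance $i$ by
$$
\operatorname{Sav}_i(y,\zeta)=\mathbb E_\xi\big(\ell_i(y+\sigma\xi)-\ell_i(y+\zeta+\sigma\xi)\big)_+ .
$$
The positive part is taken before any averaging. A probe that helps one instance therefore counts in full, however much it harms the others.

**Theorem 4 (Vanishing savings).** *In Algorithm 1, let each pair $(i_t,\zeta_t)$ depend arbitrarily on the past. Allow each evaluation an arbitrary error of size at most $\beta\le1/6$. Then*
$$
\frac1T\sum_{t<T}\mathbb E\operatorname{Sav}_{i_t}(y_t,\zeta_t)
\le2H\left(p\Lambda\sigma+\frac{\sqrt{d/T}+3\beta}{\sigma}\right).
$$
*For $\beta=0$, $T\ge81d$ and $\sigma=(d/T)^{1/4}(p\Lambda)^{-1/2}$, the bound equals $4H\sqrt{p\Lambda}\,(d/T)^{1/4}$.*

With exact evaluations there is no residual, and the probe length enters only through a logarithm. The parameter $\beta$ covers simulation error and small violations of alignment.

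Suppose instances and probes are drawn independently from fixed laws, and put $\hat y=y_\tau+\sigma\xi$. The largest of $m$ savings is at most their sum, so
$$
\mathbb EL(\hat y)\le\mathbb E\min_{j\le m}\ell_i(\hat y+\zeta_j)+4mH\sqrt{p\Lambda}\,(d/T)^{1/4}
$$
for fresh probes $\zeta_1,\dots,\zeta_m$.

## 6 Case studies: paths, assignments, and knapsack

Theorem 4 gives local optimality on individual instances. For several classical problems, a small family of local tests certifies global optimality.

In this section, $\mathcal F_i\subseteq\{0,1\}^p$ and each $g_i$ is affine, so cost differences are given by a vector $c_i$. The first $p$ search coordinates are intercepts, meaning $M_ie_j=e_j$ for $j\le p$. We also fix a bound $R_0\ge1$ with $\|M_iw\|_1\le R_0\|w\|$ for all $i$ and $w$.

**Tests.** For $\chi\in\{0,\pm1\}^p$, let $\mathcal F^\chi$ be the set of minimizers of $\chi^\top x$ over $\mathcal F$. For example, $\chi=-e_j$ forces $x_j=1$ whenever this is feasible. The value $\chi^\top x$ is an integer, and predicted costs at $w$ differ by at most $R_0\|w\|$. Hence
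$$
\lambda>R_0\|w\|\quad\Longrightarrow\quad x_i(w+\lambda\chi)\text{ minimizes }(M_iw)^\top x\text{ over }\mathcal F_i^\chi, \tag{4}
$$
where $\chi$ is placed in the intercept coordinates. A restricted instance can thus be evaluated with one ordinary forward call.

A *test* is a pair $(\chi,\chi')$ with $\chi'=\pm e_k$. Given predicted costs, let $x^\chi$ and $x^{\chi,\chi'}$ be the predicted optima over $\mathcal F^\chi$ and $(\mathcal F^\chi)^{\chi'}$. The *violation* of the test is $(c^\top x^\chi-c^\top x^{\chi,\chi'})_+$. A family $\mathcal T$ of tests is *complete* for $\mathcal F$ if, for every $c$ and almost every prediction, the regret is at most the sum of its violations.

**Proposition 5 (Small complete families).** *The $p(p+1)$ tests $(0,-e_k)$ and $(-e_j,-e_k)$ are complete for source–sink paths in any directed acyclic graph with $p$ arcs. They are also complete for perfect matchings of $K_{n,n}$, where $p=n^2$. Knapsack with given positive integer weights and integer capacity $W$ has a complete family of at most $2p(W+1)$ tests.*

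The first family does not depend on the graph, which may be unknown and may vary between instances.

**Theorem 6 (Near-optimal decisions from scalar costs).** *Let $\mathcal T$ be complete for every instance, let $0<\alpha<1$, and put $R=2R_0(1+\sqrt d)/\alpha$. In each round of Algorithm 1, draw a fresh instance and a uniform test $(\chi,\chi')$. Restrict the instance to $\mathcal F_i^\chi$ and take $\zeta=R\chi'$. With exact evaluations and $\sigma$ as in Theorem 4, the predictor $\hat y=y_\tau+\sigma\xi$ satisfies $\mathbb EL(\hat y)\le\alpha$ after*
$$
T=\widetilde O\big(d\,p^2\Lambda^2|\mathcal T|^4/\alpha^4\big)
$$
*rounds. Here $\widetilde O$ hides logarithms of these parameters and of $R_0$.*

To our knowledge, this is the first polynomial global guarantee on these problems for a perturbation method that sees only scalar costs. Some structure in the feasible set is necessary.

**Proposition 7 (General binary sets).** *Let $4$ divide $p$. For every method that sees only scalar costs and makes $N$ evaluations, there is a single instance with $\mathcal F\subseteq\{0,1\}^p$, $M=I$, affine $g$ and $\Lambda=3$ on which its output predictor has expected regret at least $1-(N+1)e^{-p/8}$.*

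## 7 Discussion and conclusion

Under alignment, forward evaluations can guarantee decision quality. PolyStepOR approaches the per-instance best of its initial probes, with an error that decays logarithmically in the number of probes. The savings rule converges at a polynomial rate, and it reaches near-optimal decisions whenever a small complete family of tests exists.

The results have limits. They concern linear predictors and fixed feasible sets. Alignment excludes substantial cost noise that cannot be averaged at fixed features. Theorems 2 and 3 treat one block and single-instance batches without momentum, and their constants make them asymptotic statements. We report no experiments and do not claim that the polynomial exponents are optimal. Several blocks, predicted constraints, and spanning trees remain open.

## Appendix A: Proofs

We use three published facts.

- **(F1)** A finite union of polyhedra with standard Gaussian measure $P$ has Gaussian surface area at least $2\sqrt{2/\pi}\,P(1-P)$ (Ledoux, 1994).
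- **(F2)** For $k\le d-4$, any $k$ coordinates of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$ are within total variation distance $2(k+3)/(d-k-3)$ of a standard Gaussian vector (Diaconis and Freedman, 1987).
- **(F3)** Averaging over equators multiplies a spherical harmonic of degree $2k$ in $\mathbb R^d$ by $(-1)^k\prod_{j=1}^k\frac{2j-1}{d+2j-3}$ (Groemer, 1996). Hence $\operatorname{Cov}(h(v_1),h(v_2))\le\operatorname{Var}(h)/(d-1)$ for an even function $h$ and a uniform orthonormal pair $v_1,v_2$.

### A.1 Decision boundaries

**Proof of Lemma 1.** We drop the instance index. The loss depends only on the projection of its argument onto the row space of $M$. We work in that space, whose dimension is $p'\le p$. Write $\Delta=\operatorname{diam}(M^\top\mathcal F)$.

The vector $k(v)=M^\top x(w+\sigma v)$ minimizes $\langle w+\sigma v,k\rangle$ over $k\in M^\top\mathcal F$, and $f(v)=\Gamma(g(\langle y^\star,k(v)\rangle))$. Both functions are constant on the interiors of finitely many polyhedral cells.

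Call a common facet of two cells a *wall*. Name the values of $k$ on its two sides $k_-$ and $k_+$, so that $\langle y^\star,k_--k_+\rangle\ge0$. For a wall $W$, put
$$
\lambda_W=\|k_--k_+\|,\qquad n_W=\frac{k_--k_+}{\lambda_W},\qquad \delta_W=\frac{\langle n_W,w\rangle}{\sigma},
$$
and let $\mu_W$ be its Gaussian surface area. The normal $n_W$ points into the cell of $k_+$, and $\langle n_W,v\rangle=-\delta_W$ on $W$. By alignment, the jump $J_W$ of $f$ in direction $n_W$ satisfies
$$
0\le J_W\le\operatorname{Lip}(g)\,\lambda_W\langle n_W,y^\star\rangle. \tag{5}
$$

Let $X$ be a vector field that is polynomial on each cell, with jump $[X]$ across a wall. The divergence theorem on each cell gives
$$
\mathbb E\big[\langle X(\xi),\xi\rangle-\operatorname{div}X(\xi)\big]=\sum_W\int_W\langle[X],n_W\rangle\,\varphi,
$$
where $\varphi$ is the Gaussian density. Taking $X$ to be $f$ times a constant vector yields
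$$
\sigma\nabla\phi(w)=\mathbb E[f(\xi)\xi]=\sum_W\mu_WJ_Wn_W. \tag{6}
$$
In particular, $\sigma A=\sum_W\mu_WJ_W\langle n_W,y^\star\rangle\ge0$.

Fix $k_0\in M^\top\mathcal F$. The fields $X=k_0-k(v)$ and $X=\langle k_0-k(v),v\rangle v$ give, respectively,
$$
\sum_W\mu_W\lambda_W=\mathbb E\langle k_0-k(\xi),\xi\rangle\le\Delta\sqrt p,
$$
$$
\sum_W\mu_W\lambda_W\delta_W^2=\mathbb E\big[\langle k_0-k(\xi),\xi\rangle(\|\xi\|^2-p'-1)\big]\le\Delta\sqrt{p'(2p'+1)}\le2p\Delta .
$$
By (5) and Cauchy–Schwarz, any numbers $z_W$ satisfy
$$
\Big(\sum_W\mu_WJ_Wz_W\Big)^2\le\operatorname{Lip}(g)\,\sigma A\sum_W\mu_W\lambda_Wz_W^2. \tag{7}
$$
Equation (6) gives $\langle\nabla\phi(w),w\rangle=\sum_W\mu_WJ_W\delta_W$. Taking $z_W=\delta_W$ in (7) proves the second inequality in (2).

For the first, put $P_a=\Pr(f(\xi)>a)$. A wall bounds $\{f>a\}$ for an interval of levels $a$ of length $J_W$. Thus (F1) gives
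$$
\mathbb E|f(\xi)-f(\xi')|=\int2P_a(1-P_a)\,da\le\sqrt{\pi/2}\sum_W\mu_WJ_W .
$$
Now apply (7) with $z_W=1$. ∎

### A.2 The softmax guarantee

**Proof of Theorem 2.** Decisions are unchanged by positive scaling of $y$, so we may take $\rho=\sqrt d$ and $\sigma=1$. Put $E=e^{1/\varepsilon}$ and $\vartheta=p/d$. We may assume $E\vartheta^{1/8}\le1/2$, since otherwise the claim holds with $C=2$. In particular, $d\ge8p$.

*The mean update.* Fix $y$ and an instance, and let $f(v)=e^{-\ell_i(y+v)/\varepsilon}\in[1/E,1]$. With $u$ ranging over $\pm\sqrt d\,Qe_j$, define
$$
\hat Z=\frac1{2d}\sum_uf(u),\quad \hat N=\frac1{2d}\sum_uf(u)u,\qquad Z=\mathbb Ef(\xi),\quad N=\mathbb E[f(\xi)\xi].
$$
The step is $\eta\hat N/\hat Z$ with $\eta=d^{-2}$, and $\|\hat N/\hat Z\|^2\le d$.

The function $f$ depends only on the projection onto the row space of $M_i$. By (F2), the projections of $u$ and $\xi$ can be coupled to differ with probability $\delta\le16\vartheta$. Hence $|\mathbb E\hat Z-Z|\le\delta\le\sqrt\delta$.

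By symmetry, $\mathbb E\hat N$ and $N$ lie in that row space. Every unit linear functional of $u$ or $\xi$ has second moment one. Cauchy–Schwarz on the event that the coupling fails therefore gives $\|\mathbb E\hat N-N\|\le2\sqrt\delta$.

Fact (F3), applied to the even part of $f$, gives $\operatorname{Var}\hat Z\le1/(2d)$. The identity $\frac1{2d}\sum_uuu^\top=I$ and the bound $f^2\le f$ give $\|\hat N\|\le\hat Z^{1/2}$. Since
$$
\frac{\hat N}{\hat Z}-\frac NZ=\hat N\,\frac{Z-\hat Z}{Z\hat Z}+\frac{\hat N-N}{Z},
$$
we obtain
$$
\Big\|\mathbb E\frac{\hat N}{\hat Z}-\frac NZ\Big\|\le E^{3/2}\,\mathbb E|\hat Z-Z|+2E\sqrt\delta\le b:=13E^{3/2}\sqrt\vartheta .
$$

*Descent.* Let $G(y)=\mathbb E_i[N/Z]$, so that $\nabla\Phi=-\varepsilon G$. The Hessian of $\ln Z$ is a covariance matrix minus $I$, so $\nabla^2\Phi\preceq\varepsilon I$. Using $b\|G\|\le(b^2+\|G\|^2)/2$ and $\eta d\le b^2$,
$$
\mathbb E[\Phi(y_{t+1})\mid y_t]\le\Phi(y_t)-\tfrac12\varepsilon\eta\|G(y_t)\|^2+\varepsilon\eta b^2 .
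$$
We have $0\le\Phi\le1$ and $\vartheta^{-1/2}\le\eta T\le2\vartheta^{-1/2}$. Summing over $t$ and using $E\le\vartheta^{-1/8}$ gives
$$
\mathbb E\Phi(y_\tau)\le\Phi(y_0)+O(\vartheta^{1/8}),\qquad
\mathbb E\|G(y_\tau)\|^2\le\frac2{\varepsilon\eta T}+2b^2=O(\vartheta^{1/2}/\varepsilon). \tag{8}
$$

*From the soft minimum to the mean.* On one instance, the difference between these two quantities is
$$
\gamma_i(y)=\mathbb E\ell_i(y+\xi)+\varepsilon\ln Z=\varepsilon\,\mathbb E\ln\frac Z{f(\xi)}\ge0 .
$$
For $1\le z\le E$, we have $\ln z\le(1+\ln z)(1-1/z)\le(2/\varepsilon)(1-1/z)$. Therefore
$$
\gamma_i\le\frac{2\,\mathbb E(Z-f(\xi))_+}{Z}\le\frac{\mathbb E|f(\xi)-f(\xi')|}{Z}.
$$
Lemma 1 with $\Gamma(r)=\varepsilon e^{-r/\varepsilon}$, together with $Z\ge1/E$, gives
$$
\gamma_i^2\le\frac{2\sqrt p\,\Lambda E}{\varepsilon}\,\langle N/Z,y^\star\rangle .
$$
Average over $i$ and $y_\tau$. By (8) and $\varepsilon^{-3/2}\le E$,
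$$
\big(\mathbb E\gamma_i(y_\tau)\big)^2\le\frac{2\sqrt p\,\Lambda E}{\varepsilon}\,\mathbb E\|G(y_\tau)\|=O\big(\sqrt p\,\Lambda E^2\vartheta^{1/4}\big).
$$
Finally, (F2) gives $\mathbb EL(\hat y)\le\mathbb E\Phi(y_\tau)+\mathbb E\gamma_i(y_\tau)+16\vartheta$. Combining these bounds proves the theorem. ∎

### A.3 The softmax floor

**Proof of Theorem 3.** Scale so that $\rho=1$, and take $d$ large throughout. Put $a=1/(6\sqrt{\ln d})$ and $\pi_0=1/(192e^5\ln d)$. In the first three coordinates, define
$$
n_\pm=(a,\pm\sqrt{1-2a^2},a),\qquad n_0=(-1,0,0),\qquad y^\star=(-1,0,2)/\sqrt5 .
$$
The instance with normal $n$ has $\mathcal F=\{0,1\}$ and $M=n^\top/\langle n,y^\star\rangle$. Its true cost is $My^\star=1$, and away from ties its regret is $\mathbf 1\{\langle n,y\rangle<0\}$. Give $n_0$ probability $\pi_0$ and each of $n_\pm$ probability $(1-\pi_0)/2$. Alignment holds with $\Lambda=\sqrt5/a$.

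*One boundary.* Let $z=\langle n,y\rangle$ and $\omega=e^{-1/\varepsilon}$. Orient $v_j=\pm Qe_j$ so that $r_j=\langle n,v_j\rangle\ge0$, and let $k=\#\{j:r_j>|z|\}$. Only pairs that straddle the boundary contribute to (1), so almost surely
$$
D=\frac{1-\omega}{\mathcal N}\sum_{r_j>|z|}v_j,\qquad
\mathcal N=\begin{cases}2d-k+\omega k,&z\ge0,\\ k+\omega(2d-k),&z<0.\end{cases}
$$
By rotational symmetry, $\mathbb ED=\psi(z)n$ with $0\le\psi\le1$. The formula shows that $\psi$ is nonincreasing on $[0,\infty)$ and that $\psi(|z|)\le\psi(z)$.

Since $\sum_jr_j^2=1$, the $k$ largest $r_j$ sum to at least $\sqrt{k/d}$. Hence
$$
\|D\|^2\le\|D\|\le\sqrt d\,\langle n,D\rangle. \tag{9}
$$
Integrating the density of a spherical coordinate gives
$$
\Psi(z):=\mathbb E\big[r_1\mathbf 1\{r_1>|z|\}\big]=\Psi(0)(1-z^2)_+^{(d-1)/2}.
$$
We also use the standard bounds $\Psi(0)\ge1/(2\sqrt d)$ and $\mathbb E\max_jr_j\le2\sqrt{\ln d/d}$. Because $k\le\mathcal N\le2d$,
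$$
\tfrac12\Psi(z)\le\frac{\psi(z)}{1-\omega}\le\min\Big\{d\,\Psi(z),\ 2\sqrt{\ln d/d}\Big\}. \tag{10}
$$

*The trajectory.* Let $z_\pm$ and $z_0$ be the three margins at time $t$. Define
$$
h_t^\pm=s\,\tfrac{1-\pi_0}2\,\psi(z_\pm),\qquad h_t^0=s\pi_0\psi(z_0),\qquad S_t=\sum_{l<t}(h_l^++h_l^-).
$$
Then $y_t=\sum_{l<t}(h_l^+n_++h_l^-n_-+h_l^0n_0)+X_t$ for a martingale $X_t$. Let $\nu$ be the first time at which $\|X_t\|>\delta:=a/(8\sqrt d)$. We prove by induction that
$$
h_t^0\le\tfrac a2(h_t^++h_t^-)\qquad\text{for }t<\nu. \tag{11}
$$

Suppose (11) holds before time $t<\nu$, and write $\bar z=(z_++z_-)/2$. At every time up to $t$, the decomposition of $y$ gives
$$
z_0\le-\tfrac a2S+\delta,\qquad \tfrac32a^2S-2a\delta\le\bar z\le2a^2S+2a\delta .
$$

Next consider the second coordinate of $y$. Up to and including the first time at which $S\ge2\delta/a$, its absolute value is at most $2\delta/a+s+\delta$. From then on $\bar z\ge0$. If this coordinate is positive, then $z_+\ge|z_-|$, and so $h^+\le h^-$. The symmetric statement holds when it is negative. Its drift therefore points toward zero, and has size at most $s$. Consider the period since the later of that first time and the coordinate's last sign change. The martingale contributes at most $2\delta$ over this period, so the coordinate has absolute value at most $2\delta/a+s+3\delta\le1/(2\sqrt d)$.

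With $x=a^2S_t$, we conclude that
$$
\tfrac32x-d^{-1/2}\le z_\pm\le2x+d^{-1/2},\qquad z_0\le-3x\sqrt{\ln d}+\delta. \tag{12}
$$
There are two cases.

- If $x\le d^{-1/2}$, then $|z_\pm|\le3/\sqrt d$ and $\Psi(z_\pm)\ge e^{-5}\Psi(0)$. By (10), $\psi(z_0)\le8e^5\sqrt{\ln d}\,\psi(z_\pm)$.
- If $x>d^{-1/2}$, then $|z_\pm|\le3x$ and $|z_0|\ge2x\sqrt{\ln d}$. Hence $\Psi(z_0)\le\Psi(z_\pm)e^{-(d-1)(z_0^2-z_\pm^2)/2}\le\Psi(z_\pm)/d$. By (10), $\psi(z_0)\le2\psi(z_\pm)$.

Since $8e^5\sqrt{\ln d}\,\pi_0=a/4$, both cases imply (11).

*The noise.* By (12), $h_t^\pm=0$ once $x\ge1$. Together with (11), this bounds the sum of all $h_t^++h_t^-+h_t^0$ before time $\nu$ by $3a^{-2}$. By (9), $\mathbb E\|X_{t\wedge\nu}\|^2\le3s\sqrt d\,a^{-2}$ for every $t$. Thus
$$
\Pr(\nu<\infty)\le\frac{3s\sqrt d}{a^2\delta^2}=O\big(\ln^2d/\sqrt d\big).
$$
On the event $\nu>t$, we have $z_0\le\delta=o(d^{-1/2})$. A uniform probe then makes the wrong decision on instance $n_0$ with probability at least $1/2-o(1)$. Hence $\mathbb EL(y_t+v)\ge\pi_0/3$. ∎

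### A.4 The savings rule

**Proof of Theorem 4.** Put $\kappa=p\Lambda\sigma$, and note that $H\ge2$ and $\kappa\ge\sigma$. Condition on the past and on the current instance and probe. Write $y=y_t$, $\ell=\ell_{i_t}$ and $\zeta=\zeta_t$.

First suppose the evaluations are exact. Holding $y$ fixed, define
$$
\phi(w)=\mathbb E\big(\ell(y+\sigma\xi')-\ell(w+\sigma\xi)\big)_+ .
$$
Inserting $\ell(y+\sigma\xi')$ into the definition of the saving gives
$$
\operatorname{Sav}(y,\zeta)\le\phi(y)+\phi(y+\zeta). \tag{13}
$$

*The two-point term.* Apply Lemma 1 at $w=y$ with $\Gamma(r)=-r$. Its first inequality gives $2\phi(y)=\mathbb E|C_0-C_1|\le\sqrt{2\kappa A}$. Its second gives
$$
\frac1\sigma\big\langle\mathbb E[(C_0-C_1)\xi],\,y^\star-y\big\rangle\ge A-\sqrt{2\kappa A}\ge2\phi(y)-2\kappa, \tag{14}
$$
where the last step uses $A-2\sqrt{2\kappa A}\ge-2\kappa$.

*The long probe.* For fixed $\xi'$, apply Lemma 1 with $\Gamma(r)=(C_0-r)_+$. Since $A-\sqrt{2\kappa A}\ge-\kappa/2$, averaging over $\xi'$ gives
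$$
\langle\nabla\phi(w),y^\star-w\rangle\ge-\kappa/2\qquad\text{for every }w .
$$
At $w=y+u\zeta$, this reads
$$
\langle\nabla\phi(y+u\zeta),y^\star-y\rangle\ge u\frac{d}{du}\phi(y+u\zeta)-\frac\kappa2 .
$$
The log-uniform density cancels the factor $u$. Therefore
$$
\frac H\sigma\big\langle\mathbb E[(C_0-C_2)_+\xi],\,y^\star-y\big\rangle
=\int_{e^{-H}}^1\langle\nabla\phi(y+u\zeta),y^\star-y\rangle\frac{du}u
\ge\phi(y+\zeta)-\phi(y+e^{-H}\zeta)-\frac{H\kappa}2. \tag{15}
$$
Because $\|\nabla\phi\|\le1/\sigma$ and $e^{-H}R=\sigma^2$, we have $\phi(y+e^{-H}\zeta)\le\phi(y)+\sigma$. Adding (14) and (15) and using (13) yields
$$
\frac1\sigma\langle\mathbb ED_t,y^\star-y\rangle\ge\operatorname{Sav}(y,\zeta)-2H\kappa .
$$

*Errors and summation.* Evaluation errors change the coefficient of $\xi$ in $D_t$ by at most $2\beta(1+H)\le3H\beta$. Since $\|y^\star-y\|\le2$, they change $\mathbb E\langle D_t,y^\star-y\rangle$ by at most $6H\beta$. Including these errors, $\|D_t\|\le2H\|\xi\|$.

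We finish with the projected gradient argument of Zinkevich (2003). Projection cannot increase the distance to $y^\star$, so
$$
\|y_{t+1}-y^\star\|^2\le\|y_t-y^\star\|^2-2\eta\langle D_t,y^\star-y_t\rangle+\eta^2\|D_t\|^2 .
$$
Summing over $t$ gives
$$
\sum_{t<T}\Big(\sigma\,\mathbb E\operatorname{Sav}_{i_t}(y_t,\zeta_t)-2H\kappa\sigma-6H\beta\Big)\le\frac1{2\eta}+2\eta TH^2d=2H\sqrt{dT}.
$$
Divide by $\sigma T$. ∎

### A.5 From tests to optimal decisions

**Proof of Proposition 5.** Take predicted coefficients that satisfy no nontrivial integer relation. This holds almost everywhere and makes all predicted optima below unique. Call $c^\top x^\chi-c^\top x^{\chi,\chi'}$ the *difference* of a test. In each case we write the regret as a sum of differences of distinct tests.

*Paths.* Let $U(v)$ be the true cost of the predicted shortest path from $v$ to the sink. Let a truly optimal path have vertices $v_0,\dots,v_k$ and arcs $a_1,\dots,a_k$. For $0\le j<k$, consider the test that first forces $a_j$, or nothing if $j=0$, and then forces $a_{j+1}$.

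The graph is acyclic, so both returned paths have the same prefix up to $v_j$. The difference of the test is therefore $U(v_j)-c_{a_{j+1}}-U(v_{j+1})$. These differences sum to the regret.

*Knapsack.* For each $0\le j<p$ and each weight $w\le W$ attainable with the first $j$ items, fix one assignment of those items with weight $w$. Include the two tests that force this assignment and then force item $j+1$ in or out.

Let $U(j,w)$ be the true cost of the predicted best completion from state $(j,w)$, with $U(p,\cdot)=0$. A truly optimal solution $x^\star$ passes through states $(j,w_j)$. At each of them, the test that agrees with $x^\star_{j+1}$ has difference
$$
U(j,w_j)-c_{j+1}x^\star_{j+1}-U(j+1,w_{j+1}).
$$
Again the sum is the regret.

*Assignments.* Relabel the columns so that the predicted optimum is the identity. For $u\ne v$, give the arc $(u,v)$ true length $\gamma_{uv}=c_{uv}-c_{uu}$, and define its predicted length likewise. An assignment is a union of disjoint directed cycles, and every cycle has positive predicted length. Let $P(v,u)$ be the predicted shortest path from $v$ to $u$. Its subpaths are also shortest paths, and forcing $(u,v)$ returns the single cycle formed by $(u,v)$ and $P(v,u)$.

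Fix a root $o$, and let $U(v)$ be the true length of $P(v,o)$, with $U(o)=0$. We claim that $U(u)-\gamma_{uv}-U(v)$ is the difference of a test whose second component forces $(u,v)$.

- Suppose $P(v,o)$ visits $u$. Then $U(v)-U(u)$ is the true length of $P(v,u)$. The test that forces only $(u,v)$ has the claimed difference.
- Suppose $P(v,o)$ avoids $u$, so that $u\ne o$. Forcing $(o,u)$ returns a cycle of true length $\gamma_{ou}+U(u)$. Also forcing $(u,v)$ returns a cycle of true length $\gamma_{ou}+\gamma_{uv}+U(v)$. This test has the claimed difference.

Sum over the arcs of a truly optimal assignment. The values of $U$ cancel around each cycle, leaving $-\sum\gamma_{uv}$, which is the regret. ∎

**Proof of Theorem 6.** Restricting an instance to $\mathcal F_i^\chi$ keeps its loss of the form $g_i((M_iy^\star)^\top x)\in[0,1]$, with the same $y^\star$ and $\Lambda$. This is all that Lemma 1 and Theorem 4 use. By (4), each restricted evaluation costs one forward call.

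The matrix $M_i$ has full row rank, so $M_i\hat y$ has a density and completeness applies almost surely. When $R_0\|\hat y\|<R$, (4) shows that the saving of $R\chi'$ at $\hat y$ on the restricted instance equals the violation of $(\chi,\chi')$. Since $\mathbb E\|\hat y\|\le1+\sqrt d$, Markov's inequality bounds the probability of the opposite event by $\alpha/2$.

The instance and test in round $t$ are independent of $y_t$. Theorem 4 therefore gives
$$
\mathbb EL(\hat y)\le\frac\alpha2+4|\mathcal T|H\sqrt{p\Lambda}\,(d/T)^{1/4}.
$$
Here $H=\ln\big(Rp\Lambda\sqrt{T/d}\big)$, so the stated horizon makes the last term at most $\alpha/2$. ∎

**Proof of Proposition 7.** We use a standard hidden-optimum argument. Draw $a$ uniformly from $\{0,1\}^p$ and set
$$
\mathcal F=\{a\}\cup\{x\in\{0,1\}^p:\|x-a\|_1=p/4\}.
$$
Give $x$ cost $4\|x-a\|_1/p$, and break ties against $a$. This cost is affine in $x$. Alignment holds with $y^\star=(\mathbf 1-2a)/\sqrt p$, because $\operatorname{Lip}(g)=4/\sqrt p$ and $\operatorname{diam}\mathcal F\le\sqrt{p/2}$.

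Fix a predictor $y$. Flipping coordinate $j$ of $a$ changes the predicted cost by $y_j(1-2a_j)$. These changes are independent, and each is nonpositive with probability at least $1/2$. If $p/4$ of them are nonpositive, the solver does not return $a$. By Hoeffding's inequality, $y$ has cost $1$ except with probability at most $e^{-p/8}$.

Fix the method's randomness and answer every evaluation with $1$. This determines at most $N+1$ predictors, including the output, independently of $a$. With probability at least $1-(N+1)e^{-p/8}$, all of them do have cost $1$. In that event the true run follows this transcript and its output has regret $1$. Averaging gives a fixed $a$ with the claimed expected regret. ∎
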